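# Neuromata of Asymptotically Exact Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-time recognition of regular languages by neuromata (i.e., by discrete recurrent threshold networks) is studied. Šíma and Wiedermann showed that a regular expression with $n$ occurrences of letters has a neuromaton with $O(n)$ neurons and $O(n^2)$ edges, and that the order of the number of neurons is optimal. Here the worst-case numbers of neurons and of edges are both determined, including the leading constant, in terms of the largest number $k\le n$ of occurrences of a single letter. It is proved that, over any fixed alphabet, $k+o(k)$ neurons and $k+o(k)$ edges suffice simultaneously, with weights $\pm1$ and output delay 1. In particular, a binary expression with equally many zeros and ones needs only $n/2+o(n)$ neurons and edges. Conversely, $k$ neurons are necessary in the worst case for arbitrary weights, and $k+\Omega(k/\log k)$ edges are necessary for weights $\pm1$.

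## 1 Introduction

A neuromaton is a recurrent network of threshold neurons which receives one input letter in each parallel step and reports whether the string received so far belongs to a given language. Such networks recognize exactly the regular languages [10]. It is therefore natural to compare their size with that of other descriptions of these languages.

For regular expressions this was done by Šíma and Wiedermann [16]. They proved that the worst-case number of neurons is linear in the length of the expression. For a binary expression with $n$ occurrences of letters, their network has $n+3$ neurons, up to $\Theta(n^2)$ edges, and weights of magnitude up to $\Theta(n)$. Their lower bound matches the number of neurons only up to a constant factor.

The number of edges can be reduced by simulating a sparse nondeterministic automaton without empty transitions. Hromkovič, Seibert and Wilke [9] constructed such automata with $O(n\log^2n)$ transitions, and Geffert [8] obtained $O(n\log n)$ for the binary alphabet. Schnitger [15] achieved $n2^{O(\log^*n)}$ for fixed alphabets, which gives the best published bound on the number of edges known to us. The linear-size circuits of Floyd and Ullman [6] belong to a different model, since a signal may traverse many gates between two input letters.

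In the present paper we obtain asymptotically exact bounds. As the length of an expression depends on notational conventions, we measure it by the largest number $k$ of occurrences of one letter [1]. Over the binary alphabet $n/2\le k\le n$. We show that $k+o(k)$ neurons and $k+o(k)$ edges suffice and that neither leading constant can be lowered. No simulation that assigns a neuron to each state of a nondeterministic automaton can achieve this, because the single string $(01)^k$ already requires $2k+1$ states.

Sections 2 and 3 introduce the formalism and the circuits that we need. In section 4 we cut an automaton for the expression into small pieces and describe how a whole block of letters acts on them. Decompositions of this kind were used for sequential matching by Myers [13]. Bille and Thorup [3] combined them with blocks of letters, and our description is close to the three-phase simulation of Bille and Gørtz [2]. These algorithms use table lookups on a random access machine.

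Section 5 contains the main result. All active positions of an expression carry the same letter, a property of position automata exploited, for example, in [14]. Hence $k$ bits of memory suffice. The difficulty is to update this memory in real time with only $o(k)$ further edges. We keep it in circulating delay lines and update many identical pieces together. This uses the well-known fact that fast matrix multiplication applies one matrix to many vectors more cheaply than separate products do. The simulation lags behind the input, and we remove the lag by anticipating all short continuations, as in Lemma 1 of [16]. That lemma copies the network for each continuation, whereas our version adds only $o(k)$ edges.

In section 6 we prove the lower bounds, using a variant of the languages from section 5 of [16]. The bound on neurons follows by the standard argument of distinguishing prefixes. A finer count shows that, for weights $\pm1$, the term $o(k)$ in the number of edges cannot be replaced by $o(k/\log k)$.

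## 2 Regular Languages

We fix an alphabet $\Sigma\supseteq\{0,1\}$ with $\sigma$ letters. Implicit constants may depend on $\sigma$, and logarithms are binary. Regular expressions are built from letters, $\emptyset$ and the empty string $e$ by union $+$, concatenation and iteration ${}^\star$. The language of $\alpha$ is denoted by $[\alpha]$. We write $w(r,r']$ for the substring of $w$ in positions $r+1,\dots,r'$. A path in an automaton may be empty and may repeat states.

**Definition 1** *A regular expression is a* $k$-occurrence expression *if every letter of $\Sigma$ occurs in it at most $k$ times.*

We use the following form of Thompson's construction [17].

**Lemma 1** *Let $\alpha$ be a $k$-occurrence expression, $k\ge1$. Then $[\alpha]$ is accepted by a nondeterministic automaton $A$ with $e$-transitions, an initial state $q_0$ and one accepting state $q_f$, which has the following properties.*

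*(i) The states are partitioned into triples, indexed by the nodes of a tree with $O(k)$ nodes and maximum degree at most 3. Each transition joins states of the same node or of adjacent nodes.*

*(ii) For each letter $a$, at most $k$ transitions are labeled $a$. Each of them lies within one node, and its target has no other incoming transition.*

**Proof:** Regard $\beta^?=e+\beta$ as a unary operation. Eliminate $\emptyset$ and $e$ from the leaves upwards by the usual identities, and merge consecutive unary operations into one. No letter is duplicated. If the result is $\emptyset$ or $e$, one node suffices. Otherwise the syntax tree has at most $\sigma k$ leaves and fewer than $4\sigma k$ nodes.

Give each node an entry, a middle and an exit state. At a leaf, its letter leads from the entry to the exit. All other transitions are labeled $e$. For a concatenation, connect the entry to the entry of the first child, the exit of that child to the middle state, the middle state to the entry of the second child, and the exit of the second child to the exit. For the other operations, connect the entry to each child's entry and each child's exit to the exit. For ${}^?$ and ${}^\star$, also connect the entry to the exit. For ${}^\star$, also connect the child's exit to the child's entry.

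By induction, the paths from the entry to the exit of a subtree spell exactly the language of its subexpression. Let $q_0$ and $q_f$ be the entry and the exit of the root. $\square$

The target of a transition labeled by a letter $a$ will be called an *$a$-head*, or simply a *head*.

## 3 Neuromata

In this section we define the model and prepare a network for matrix multiplication. For $\sigma=2$ the definition is that of [16] with time delay 1.

**Definition 2** *A* neuromaton *is a directed graph whose vertices, the* neurons, *have states in $\{0,1\}$ and whose edges have integer weights. It has $\lceil\log\sigma\rceil$* input neurons *without incoming edges, which at time $t\ge0$ hold the binary code of the input letter $x_{t+1}$. Every other neuron has an initial state and an integer threshold. Its state at time $t+1$ is 1 iff the weighted sum of the states of its predecessors at time $t$ is at least the threshold. One such neuron, not adjacent to an input neuron, is the* output neuron *$out$.*

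*The neuromaton* recognizes *$L$ if, for every input sequence and every $l\ge0$, the state of $out$ at time $l+1$ is 1 iff $x_1\cdots x_l\in L$.*

A conjunction or a disjunction of any number of literals is computed by one neuron with weights $\pm1$. A *circuit* is an acyclic network of such neurons. The *cost* of a network is its number of neurons plus its number of edges. A *delay neuron* copies its only predecessor, and a *delay line* is a path of delay neurons.

**Lemma 2** *A circuit of cost $c$ and depth at most $D$ can be turned into a circuit of cost $O(cD)$ whose outputs at time $t+D$ are, for every $t$, the values of the original circuit on the inputs held at time $t$.*

**Proof:** Assign the gates to levels according to their depth. Subdivide the edges and extend the outputs by delay neurons, so that each edge advances one level and all outputs are on level $D$. $\square$

We use one result without proof. Le Gall [11, Table 1] showed that, over any field, the exponent of rectangular matrix multiplication satisfies $\omega(1,1,5)\le6.166736$. Since the exponent can equivalently be defined by tensor rank, this has the following consequence.

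**Theorem 1 (Le Gall).** *For some integer $\rho\ge2$ there is a bilinear algorithm with rational coefficients which multiplies a $\rho\times\rho$ matrix by a $\rho\times\rho^5$ matrix using at most $\rho^{6.17}$ products.*

**Lemma 3** *If $d$ is a sufficiently large power of $\rho$, the Boolean product of a $d\times d$ matrix and a $d\times d^5$ matrix is computed by a circuit of cost $O(d^{6.17}\log^2d)$ and depth $O(\log^3d)$.*

**Proof:** Apply Theorem 1 recursively to blocks. The number of arithmetic operations satisfies $f(d)\le\rho^{6.17}f(d/\rho)+O(d^6)$. Thus $f(d)=O(d^{6.17})$, and the arithmetic depth is $O(\log d)$.

Compute modulo a prime in $(d,2d]$. For large $d$ this prime divides no denominator of the fixed algorithm. Each operation then has a circuit of cost and depth $O(\log^2d)$. An entry of the integer product of the two 0–1 matrices lies in $[0,d]$, so its residue is nonzero iff the entry of the Boolean product is 1. $\square$

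## 4 Block Simulation

We now express the action of a block of letters on $A$ by local computations within small pieces and four steps of communication between the pieces. We start with two known facts about trees, including their proofs for completeness. The first is Frederickson's partition [7]. The second is a simple case of tree shortcutting [4].

**Lemma 4** *Let $s\ge1$. A tree with $N$ nodes and maximum degree at most 3 can be partitioned into at most $1+6N/s$ subtrees, each having at most $s$ nodes and at most three edges to other subtrees.*

**Proof:** Start from single nodes and merge adjacent parts as long as both conditions can be preserved. Suppose that $P\ge2$ parts remain. They form a tree of maximum degree at most 3, which has at most $P/2-1$ nodes of degree 3. Hence at least $P/2$ of its $P-1$ edges have an end of degree at most 2. Merging along such an edge would preserve the condition on edges, so its two parts together have more than $s$ nodes. Summing over these edges counts each part at most three times, which gives $sP/2<3N$. $\square$

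**Lemma 5** *On the nodes of a tree with $P$ nodes and maximum degree at most 3 there is a reflexive and symmetric relation $H$ with $O(P\log(2+\log P))$ pairs and with the following property. The tree path between any nodes $C,C'$ contains, in this order and possibly with repetitions, nodes $C=C_0,C_1,\dots,C_4=C'$ such that consecutive ones are related.*

**Proof:** Remove a node which leaves components of at most half the size, and continue recursively in the components. Let $U_c$ be the component from which $c$ is removed, and call $c$ an *ancestor* of all nodes of $U_c$. Every tree path contains a common ancestor of its ends, namely the node of the path that is removed first.

Put $\ell=2+\log P$. Call $c$ *high* if $|U_c|>\ell$, and *low* otherwise. For each $h\ge0$ the sets $U_c$ with $2^h\ell<|U_c|\le2^{h+1}\ell$ are disjoint. Hence there are at most $2P/\ell$ high nodes. Deleting them leaves *low components* with at most $\ell$ nodes each. Relate

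1. each low node to its at most $1+\log\ell$ low ancestors,
2. each high node to its at most $1+\log P$ ancestors,
3. each high node to all nodes of the at most three adjacent low components.

This gives $O(P\log\ell)$ pairs. If the path from $C$ to $C'$ has no high node, use a common ancestor on it. Otherwise let $C_1$ and $C_3$ be its first and last high nodes, and let $C_2$ be a common ancestor of these two which lies between them. $\square$

Apply Lemma 4 to the tree of Lemma 1. The at most $3s$ states of one part form a *piece*. A state is a *port* if its node is adjacent to another part. Thus a piece has at most nine ports, and both ends of a transition between different pieces are ports. A path is *local* if it stays in one piece. Let $H$ be the relation of Lemma 5 for the tree of pieces.

**Definition 3** *Fix an input sequence $x_1x_2\cdots$ and a block length $b\ge1$. An* event *is a pair $(p,r)$, where $p$ is a port and $0\le r\le b$. For $i\ge1$ put $w_i=x_{ib+1}\cdots x_{(i+1)b}$ and define the following sets.*

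1. *$X_i$ is the set of heads reachable from $q_0$ by a path labeled $x_1\cdots x_{ib}$.*
2. *$Y_i$ is the set of events $(p,r)$ such that a local path labeled $w_i(0,r]$ leads from $X_i$ to $p$.*
3. *$Z_i$ is the set of events $(p,r)$ such that some path labeled $w_i(0,r]$ leads from $X_i$ to $p$.*

*For $w\in\Sigma^b$ write $(p,r)\Rightarrow_w(p',r')$ if $r\le r'$, the pieces of $p$ and $p'$ are related by $H$, and a path labeled $w(r,r']$ leads from $p$ to $p'$.*

By Lemma 1(ii), all states of $X_i$ are $x_{ib}$-heads. Cutting a path immediately after its $ib$-th letter shows that, for every state $q$ and every string $u$,

$$q\text{ is reachable from }q_0\text{ by }x_1\cdots x_{ib}u\iff q\text{ is reachable from }X_i\text{ by }u.\tag{1}$$

**Lemma 6**

*(i) $Z_i$ consists of the events reachable from $Y_i$ in four steps of $\Rightarrow_{w_i}$.*

*(ii) A head $q$ belongs to $X_{i+1}$ iff a local path labeled $w_i$ leads from $X_i$ to $q$, or a local path labeled $w_i(r,b]$ leads from $p$ to $q$ for some $(p,r)\in Z_i$.*

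**Proof:** (i) We have $Y_i\subseteq Z_i$, and $Z_i$ is closed under $\Rightarrow_{w_i}$. Conversely, take a path witnessing $(p,r)\in Z_i$, and let $p_0$ be its first port. The path is local up to $p_0$, so this visit gives an event of $Y_i$.

Choose $C_0,\dots,C_4$ by Lemma 5 for the pieces of $p_0$ and $p$. For $h=1,2,3$ let $p_h$ be the first state of $C_h$ on the path, starting from the chosen visit to $p_{h-1}$. It exists because $C_h$ lies on the tree path from $C_{h-1}$ to $C_4$. It is a port because it either equals $p_{h-1}$ or is entered from another piece. Let $p_4=p$ be the end of the path. Pairing each $p_h$ with the number of letters read before it gives the four steps.

(ii) Either condition implies $q\in X_{i+1}$ by (1). Conversely, if $q\in X_{i+1}$, then (1) gives a path labeled $w_i$ from $X_i$ to $q$. If it contains no port, it is local. Otherwise its last visit to a port gives an event of $Z_i$, and the rest of the path is local. $\square$

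## 5 Upper Bound

We now construct the neuromaton. The sets $X_i$ travel along delay lines, using asymptotically one neuron and one edge per bit. In each step only about a fraction $1/b$ of the pieces enters the circuit which updates them, and this circuit advances them by $b$ letters. By Lemma 3 its cost is sublinear.

**Theorem 2** *For every sufficiently large $k$ and every $k$-occurrence expression $\alpha$, the language $[\alpha]$ is recognized by a neuromaton with weights $\pm1$ in which both the number of neurons and the number of edges are at most*
$$k+O\!\left(\frac{k}{(\log\log k)^{1/4}}\right).$$

**Proof:** We first fix the parameters. Put
$$b=\left\lfloor\frac{\log\log k}{15\log\sigma}\right\rfloor,\qquad s=b^4 .$$
Let $d=\Theta(b^4)$ be the least power of $\rho$ with $d\ge3s+9(b+1)$. Let $D_0$ be the depth of the circuit from Lemma 3, and put
$$D=2D_0+2=O(\log^3b),\qquad g=b-D-10 .$$
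For large $k$ we have $g\ge b/2$ and $\sigma^{5b}\le(\log k)^{1/3}$. Call a quantity *negligible* if it is at most $2^{O(\sqrt{\log k})}$. A product of a constant number of negligible quantities is negligible.

We apply section 4 to the $(k+6b)$-occurrence expression $0^{6b}\alpha$, and we consider only inputs beginning with $0^{6b}$. This prefix will eventually be absorbed into the initial state. The number of pieces is $P=O(k/b^4)$, and $H$ has $O(Pb)$ pairs.

*Control signals.* A cycle of $b$ delay neurons carrying a single 1 indicates $t\bmod b$. The input neurons, with delay lines attached, form a register which holds $x_{t-5b+2},\dots,x_{t+1}$ at time $t$. Here we put $x_t=0$ for $t\le0$.

Take one conjunction for each pair consisting of a residue and a content of the register. Then take one disjunction for each set of these conjunctions. Every Boolean function of $t\bmod b$ and $x_{t-5b},\dots,x_{t-1}$ is now the state of some neuron at time $t$. We call these neurons *control signals*. There are $2^{b\sigma^{5b}}$ of them, so this part has negligible cost.

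Put $T_i=(i+3)b$, and call the times $T_i\le t<T_{i+1}$ *round $i$*. During round $i$ the window $x_{t-5b}\cdots x_{t-1}$ contains $x_{ib}w_iw_{i+1}$, at a position determined by $t\bmod b$. Hence any fixed Boolean function of this string is supplied throughout round $i$ by a control signal that does not depend on $i$.

*Batches.* The *future* of a state $q$ is the set of strings of length at most $5b$ which label a path from $q$ to $q_f$ in the whole automaton. Number the states of each piece. The *type* of a piece records its local transitions with their labels, its ports, and the future of each of its states. The number of types is $2^{O(s^2+s\sigma^{5b})}$, which is negligible.

Add a negligible number of dummy pieces, so that the number of pieces of each type is divisible by $gd^5$. Dummy pieces are isolated and contribute nothing to $X_i$, $Y_i$ or $Z_i$. Distribute the pieces of each type equally among *batches* $j=0,\dots,g-1$. All batches then have the same list of types, and we identify their pieces, heads and events accordingly. A batch has $S=O(k/b^5)$ pieces, which split into groups of $d^5$ pieces of equal type.

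Let $m$ be the maximum, over all letters $a$, of the number of $a$-heads in a batch. By Lemma 1(ii),
$$gm\le k+\text{a negligible term}.\tag{2}$$
For each $a$, number the $a$-heads of a batch consecutively from 1. The *code* of $X_i$ in batch $j$ is the $m$-bit vector whose $h$-th bit is 1 iff the $h$-th $x_{ib}$-head of that batch exists and lies in $X_i$.

*The local circuit.* The circuit $\Lambda$ receives the code of $X_i$ in some batch $j$, the characteristic vector of $Z_i$ on the events of that batch, and control signals of round $i$. It performs the following steps.

1. For each letter $a$ and the $h$-th $a$-head, it takes the conjunction of the $h$-th code bit with the control signal "$x_{ib}=a$". This gives the characteristic vector of $X_i$ in the batch.
2. It computes $X_{i+1}$ in the batch. By Lemma 6(ii), within one piece this is a Boolean product of a matrix with the vector of the bits of $X_i$ and $Z_i$. After padding by zeros the matrix has size $d\times d$. It depends only on the type and on $w_i$, so its entries are control signals. One circuit from Lemma 3 therefore serves a whole group of $d^5$ pieces.
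3. In the same way it computes $Y_{i+1}$ in the batch from $X_{i+1}$, and outputs it. By Definition 3, the required matrices depend only on the type and on $w_{i+1}$.
4. It outputs the code of $X_{i+1}$. The $h$-th bit is the disjunction, over all $a$, of the bit computed in step 2 for the $h$-th $a$-head. This is correct because $X_{i+1}$ contains only $x_{(i+1)b}$-heads.
5. For every future $\varphi$, it takes the disjunction of the bits from step 1 over the heads with future $\varphi$. For each string $u$ with $4b<|u|\le5b$, it outputs the disjunction $F_{i,j}(u)$ of these values over all $\varphi$ containing $u$.

Since types include futures, the same circuit serves every batch. By (1),
$$\bigvee_{j=0}^{g-1}F_{i,j}(u)=1\iff x_1\cdots x_{ib}u\in[0^{6b}\alpha].\tag{3}$$

The depth of $\Lambda$ is at most $D$. Each head has only one future, so steps 1, 4 and 5 cost $O(m)=O(k/b)$ plus a negligible term. Steps 2 and 3 cost
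$$\frac{S}{d^5}\cdot O(d^{6.17}\log^2d)=O(k\,b^{-0.32}\log^2b).$$
We apply Lemma 2 to $\Lambda$. It then takes exactly $D$ steps, accepts new data in every step, and has cost
$$O(k\,b^{-0.32}\log^5b)=O(k/b^{1/4}).\tag{4}$$

*The global circuit.* The circuit $\Gamma$ computes all of $Z_{i+1}$ from all of $Y_{i+1}$ according to Lemma 6(i). Each of the four steps takes two layers. For every ordered pair of events $\xi,\eta$ in related pieces, the first layer has a conjunction of the bit of $\xi$ with the control signal "$\xi\Rightarrow_{w_{i+1}}\eta$". For every $\eta$, the second layer has the disjunction of these conjunctions over $\xi$. Thus $\Gamma$ takes eight steps and has cost $O(|H|b^2)=O(k/b)$.

*Synchronization.* We connect the circuits so that the following statement holds for every $i\ge1$.

$(I_i)$ *For $0\le j<g$, at time $T_i+j$ the inputs of $\Lambda$ hold the code of $X_i$ and the bits of $Z_i$ for batch $j$.*

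Assume $(I_i)$. The results for batch $j$ leave $\Lambda$ at time $T_i+j+D$. Each of the $m$ code outputs feeds a delay line of $b-D$ neurons, whose last neuron is the corresponding code input of $\Lambda$. We call these lines the *memory*. They deliver the code of $X_{i+1}$ in batch $j$ at time $T_{i+1}+j$.

Every other output of $\Lambda$ feeds a delay line of $g$ neurons. At time $T_i+D+g=T_{i+1}-10$, neuron number $g-j$ of this line holds the value for batch $j$. At that moment all of $Y_{i+1}$ and all values $F_{i,j}(u)$ are therefore present in fixed neurons. Those holding $Y_{i+1}$ are the inputs of $\Gamma$. This circuit runs within round $i$ and produces $Z_{i+1}$ at time $T_{i+1}-2$.

Delay the output of $\Gamma$ for an event of batch $j$ by $j$ steps, and take its conjunction with the indicator of $t\equiv j-2\pmod b$. The corresponding input of $\Lambda$ is the disjunction of these conjunctions over $j$, where dummy pieces contribute no term. At time $T_{i+1}+j$ this input holds precisely the bit for batch $j$. Hence $(I_i)$ implies $(I_{i+1})$. Apart from the memory, these connections cost $O(Sbg+Pb^2)=O(k/b^2)$ plus a negligible term.

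To establish $(I_1)$, start the network at time $T_1-2$. Give all neurons of the control part their intended values, and put $Z_1$ on the outputs of $\Gamma$. Put the code of $X_1$ in batch $j$ into the memory, $j+2$ positions before the ends of the lines. This is possible because the lines have $g+10$ neurons. Set all other non-input neurons to 0. All these values are determined by the prefix $0^{6b}$. Now $(I_1)$ holds, and so does every $(I_i)$.

*The output.* Let $4b<|u|\le5b$. One neuron computes the disjunction in (3) at time $T_{i+1}-9$. A delay of $|u|-4b+8$ steps, which does not depend on $i$, makes this bit available at time $ib+|u|-1$. Let the neuron $c_u$ be the conjunction of the delayed bit, the indicator of $t\equiv|u|-1\pmod b$, and the literals saying that the register ends with $u$. Let $out$ be the disjunction of all $c_u$. This part has negligible cost, and $out$ is not adjacent to an input neuron.

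For $l>5b$ there is exactly one $i\ge1$ with $4b<l-ib\le5b$. At time $l-1$ the register ends with $x_l$. Hence the only neuron $c_u$ that can be active at time $l$ is the one with $u=x_{ib+1}\cdots x_l$. By (3), $out$ is active at time $l+1$ iff $x_1\cdots x_l\in[0^{6b}\alpha]$.

The states of the non-input neurons at time $6b$ depend only on the prefix $0^{6b}$. Take them as the initial state. The resulting neuromaton recognizes $[\alpha]$.

*The size.* By (2), the number of neurons in the memory, and also the number of edges entering them, is
$$m(b-D)\le gm\cdot\frac bg\le k+O\!\left(\frac{k\log^3b}{b}\right).$$
By (4) and the other estimates above, the rest of the network has cost $O(k/b^{1/4})$. All weights are $\pm1$. Since $b=\Theta(\log\log k)$, the theorem follows. $\square$

## 6 Lower Bound

In this section we show that both leading constants in Theorem 2 are optimal, and that an almost linear second term is unavoidable for weights $\pm1$. Both results use one family of exponentially many languages, each of which requires $k-1$ bits of memory.

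**Definition 4** *Let $k\ge3$ and $r=k-2$. For $J\subseteq\{1,\dots,r\}$ put*
$$L_J=[\Sigma^\star\,0\,\beta_1\cdots\beta_r],\qquad \beta_i=\begin{cases}10^\star&\text{if }i\in J,\\ 1(e+0)&\text{if }i\notin J,\end{cases}$$
*where $\Sigma$ stands for the union of all letters. For $a=(a_0,\dots,a_r)\in\{0,1\}^{r+1}$ put $v_a=10^{a_0}10^{a_1}\cdots10^{a_r}$.*

Each $L_J$ is given by a $k$-occurrence expression.

**Lemma 7** *If $(J,a)\ne(J',a')$, there is a string $z$ for which exactly one of $v_az\in L_J$ and $v_{a'}z\in L_{J'}$ holds.*

**Proof:** A binary string lies in $L_J$ iff it has at least $r$ ones, the first of its last $r$ ones is immediately preceded by 0, and for each $i\notin J$ the $i$-th of these ones is not immediately followed by $00$.

Consequently, for $0\le j\le r$ and any $J$, we have $v_a1^j\in L_J$ iff $a_j=1$. This settles the case $a\ne a'$. For $1\le i\le r$ and any $a$, we have $v_a\,0\,1^i\,00\,1^{r-i}\in L_J$ iff $i\in J$. This settles the case $J\ne J'$. $\square$

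The *configuration* of a neuromaton after a string $v$ is the vector of states of its non-input neurons at time $|v|$. It determines which extensions of $v$ are accepted.

**Theorem 3** *Every neuromaton recognizing $L_J$, with arbitrary weights, has at least $k-1$ neurons with an incoming edge. Thus it has at least $k$ neurons and at least $k-1$ edges.*

**Proof:** By Lemma 7, the $2^{k-1}$ nonempty strings $v_a$ lead to different configurations. A non-input neuron without incoming edges has the same state at all positive times, so at least $k-1$ neurons have incoming edges. In addition there is an input neuron. $\square$

**Theorem 4** *For every sufficiently large $k$ there is a set $J$ such that every neuromaton with weights $\pm1$ recognizing $L_J$ has at least $k+\Omega(k/\log k)$ edges.*

**Proof:** The idea is that a network with barely more than $k$ edges consists of few delay lines, and there are too few such networks. Suppose that every $L_J$ has a neuromaton with weights $\pm1$ and at most $k+y$ edges, where $1\le y\le k$. We show that $y=\Omega(k/\log k)$.

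First simplify each neuromaton by repeating two operations. Delete any non-input neuron having no path to $out$. Delete the incoming edges of any neuron that computes a constant function, adjusting its threshold. Afterwards every non-input neuron other than $out$ has an outgoing edge, so there are at most $k+y+1$ non-input neurons. By Theorem 3, at least $k-1$ of them have an incoming edge, and hence at least $k-2$ have an outgoing edge. It follows that at most $y+2$ of them have in-degree 0, at most $y+1$ have in-degree above 1, and at most $y+2$ have out-degree above 1.

Call a neuron *plain* if it is not $out$ and its in-degree and out-degree are both 1. Only $O(y)$ neurons are not plain. No cycle consists of plain neurons, since it would have no path to $out$. The edges therefore split into paths whose ends are not plain and whose interior neurons are plain. The number of these paths is the number of edges minus the number of plain neurons, which is $O(y)$.

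A plain neuron copies or negates its predecessor. Complementing its state, including its initial state, can be compensated by changing one weight sign and the threshold of its successor. Proceeding along each path, we can thus make every plain neuron a delay neuron. All thresholds may be taken between $-2k$ and $2k+1$. Apart from its initial state, the network is now described by $O(y)$ thresholds and by the ends, the length and the last weight of each path. Up to isomorphism there are $2^{O(y\log k)}$ such networks.

Each of them has at most $2^{k+y+1}$ configurations. If it recognizes $M$ of the languages $L_J$ from suitable initial states, then by Lemma 7 it has at least $M2^{k-1}$ configurations. Hence $M\le2^{y+2}$. There are $2^{k-2}$ sets $J$, so $2^{k-2}\le2^{O(y\log k)}$, and $y=\Omega(k/\log k)$. $\square$

Theorems 2 and 3 together give the exact asymptotics.

**Corollary 1** *Over every fixed alphabet with at least two letters, the worst-case number of neurons and the worst-case number of edges required for $k$-occurrence expressions are both $(1+o(1))k$. Both are attained by the same neuromaton, with weights $\pm1$.*

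## 7 Conclusions

We have sharpened the linear bound of Šíma and Wiedermann to an asymptotically exact one, which holds for edges as well as for neurons. In the worst case, real-time recognition of a regular expression costs asymptotically no more than storing the required bits. All but $o(k)$ neurons of an asymptotically optimal network can be mere delays, and large weights do not improve the leading term. The construction is of theoretical interest only, since its relative error tends to zero very slowly.

If sets of letters are allowed as single symbols, as is usual in pattern matching, the result is also exact in terms of the total number $n$ of such symbols. An expression of this kind expands to an $n$-occurrence expression, so $n+o(n)$ neurons and edges suffice. The classical language $\Sigma^\star1\Sigma^{n-2}$ requires $2^{n-1}$ configurations, and hence $n-1$ neurons with incoming edges.

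Two questions remain open. First, for weights $\pm1$ the second term in the number of edges is only known to lie between $\Omega(k/\log k)$ and $O(k/(\log\log k)^{1/4})$. Second, for ordinary binary expressions measured by the total number $n$ of letter occurrences, we obtain the exact constant $1/2$ only when the two letters occur asymptotically equally often. Without this condition our bounds place the constant between $1/2$ and 1. The worst-case number of deterministic states is $2^{n/2+o(n)}$ [5, 12], so counting configurations alone cannot raise the lower bound.
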